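\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\large\bf Horvitz--Thompson Series Density Estimation\\ under the Best Sampling Design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Horvitz--Thompson cosine series density estimator with non-random shrinking coefficients, when $n$ of $N$ i.i.d.\ units are drawn by a design that may depend on the population values. On a Sobolev class of smoothness $k\ge1$, the smallest maximal risk over all designs has order $n^{-2k}+N^{-2k/(2k+1)}$. If the densities are bounded away from zero, we find the exact asymptotic risk for every relation between $n$ and $N$: it is Pinsker's risk with the frequency cutoff restricted to at most $2n$. A survey can then be asymptotically as accurate as a census if and only if $n$ is asymptotically at least half of Pinsker's cutoff. The lower bound of order $n^{-2k}$ also holds for every data driven truncation rule.
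\end{abstract}

\section{Introduction}
In density estimation from survey data, the risk depends on the sampling design as well as on the estimator. Weighted kernel estimators were studied by \cite{BS} and \cite{BL}. \cite{YLA} introduced a cosine series estimator with Horvitz--Thompson (HT) coefficients. For a Sobolev class of smoothness $k$ and a population of size $N$, their Corollary 1 bounds the maximal mean integrated squared error (MISE) from below by a multiple of $N^{-2k/(2k+1)}$. Their Corollary 2 gives a risk of the same order for the truncated estimator.

This is the rate of a census. The sample size $n$ is missing because the variance calculation in their Theorem 1 omits a factor $1/\pi_i$. A simple random sample is an i.i.d.\ sample of size $n$, and cannot reach this rate when $n=o(N)$. Their framework, however, admits designs that depend on the survey variable, and their simulations use such designs. One may therefore ask how far the best design can reduce the risk, and how large $n$ must be for the census risk to be attained.

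The sharp constant for i.i.d.\ data is due to \cite{EP}, following \cite{Pinsker}, and \cite{Ef04} extended it to biased data. The closest work on selecting a subset is \cite{TLR}. For univariate H\"older densities, they showed that a weighted kernel estimator on $N^{1/(2k+1)+\eps}$ selected points has the census rate. They also proved a lower bound of order $(n\log N)^{-k}$ in $L_2$ distance. They obtain rates only, and their weights come from Carath\'eodory's theorem and are fitted together with the subset.

Gauss quadrature reproduces $2n$ moments with $n$ nodes, but its nodes are not population units and it is not unbiased. Unbiased rules that are exact for polynomials go back to \cite{EZ}; see also \cite{SO}. There the weight of a node generally depends on the other nodes, whereas an HT weight is fixed for each unit before the draw. The cube method of \cite{DT} does balance HT estimators, but its bound on the rounding error is not small when the number of balancing variables is proportional to $n$.

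In this paper, we show that for densities bounded away from zero the smallest maximal MISE, over all designs and non-random shrinking coefficients, is asymptotic to
\[
\min_{0<J\le 2n}\left\{\frac{Q}{(\pi J)^{2k}}+\frac{2k^2}{(k+1)(2k+1)}\,\frac JN\right\},
\]
where $Q$ is the squared radius of the class. When the densities may vanish, the expression is still an asymptotic lower bound and has the right order. The lower bound rests on a classical power sum inequality. Most of the work is the construction of a design whose $n$ units give almost $2n$ HT coefficients with negligible design variance. The design uses the population values, as is possible when a subsample is drawn from a register. Proofs are collected in the appendix.

\section{Notations}
Let $U=\{1,\dots,N\}$, and let $x_U=(x_1,\dots,x_N)$ be i.i.d.\ with density $f$ on $[0,1]$. A \emph{design of size $n$} is a distribution $\cP(\cdot\mid x_U)$ on the subsets $s\subset U$ with $|s|=n$. It is measurable in $x_U$, and its inclusion probabilities $\pi_i=\cP(i\in s\mid x_U)$ are positive. The subscripts $\cP$, $\xi$ and $C$ indicate expectation under the design, the model and both.

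Let $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos(\pi jx)$ and $\omega_i=1/(N\pi_i)$. The true, population and HT coefficients are
\[
\theta_j=\int_0^1 f\varphi_j,\qquad \theta_{U,j}=\frac1N\sum_{i\in U}\varphi_j(x_i),\qquad \hat\theta_j=\sum_{i\in s}\omega_i\varphi_j(x_i).
\]
The estimator of \cite{YLA} is $\hat f=1+\sum_{j\ge1}w_j\hat\theta_j\varphi_j$, with constants $w_j\in[0,1]$. Since $\E_\cP\hat\theta_j=\theta_{U,j}$,
\begin{equation}\label{mise}
\mathrm{MISE}_C(\hat f)=\sum_{j\ge1}\Big\{(1-w_j)^2\theta_j^2+\frac{w_j^2}{N}\big(1+2^{-1/2}\theta_{2j}-\theta_j^2\big)+w_j^2\,\E_\xi\Var_\cP(\hat\theta_j)\Big\}.
\end{equation}

Fix real numbers $k\ge1$, $Q>0$ and $\tau\in[0,1)$. Let $\cF_\tau$ be the set of densities $f\ge\tau$ with $\sum_{j\ge1}(\pi j)^{2k}\theta_j^2\le Q$. Thus $\cF_0$ is the whole Sobolev class. We study
\[
R_\tau(n,N)=\inf_{\cP}\ \inf_{\{w_j\}}\ \sup_{f\in\cF_\tau}\mathrm{MISE}_C(\hat f),
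\]
where $\cP$ ranges over the designs of size $n$. Put
\[
\Psi(J)=\frac{Q}{(\pi J)^{2k}}+\frac{\kappa J}{N},\qquad \kappa=\int_0^1(1-t^k)^2\,dt=\frac{2k^2}{(k+1)(2k+1)}.
\]
The convex function $\Psi$ is smallest at Pinsker's cutoff $J_N$, where
\[
J_N=\Big\{\frac{(k+1)(2k+1)QN}{k\pi^{2k}}\Big\}^{\frac1{2k+1}},\qquad
R_N=\Psi(J_N)=\{(2k+1)Q\}^{\frac1{2k+1}}\Big\{\frac{k}{\pi(k+1)N}\Big\}^{\frac{2k}{2k+1}}.
\]
The value $R_N$ is the asymptotic minimax MISE for $N$ i.i.d.\ observations \citep{EP}, and we call it the census risk. Finally, put $J^*=\min(2n,J_N)$.

\section{Main Results}
The first theorem is a limit that no design can pass.

\begin{theorem}\label{t1}
Let $0\le\tau<1$. As $n\to\infty$, uniformly in $N\ge n$,
\[
R_\tau(n,N)\ge(1+o(1))\,\Psi(J^*).
\]
\end{theorem}

To attain the bound, the last term of (\ref{mise}) has to be made negligible. For an integer $J$, let
\[
\Gamma_\tau(J,n,N)=\inf_\cP\ \sup_{f\in\cF_\tau}\ \E_\xi\sum_{j=0}^J\Var_\cP(\hat\theta_j).
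\]

\begin{theorem}\label{t2}
Fix $c_0>0$. The following hold uniformly in $N\ge c_0J^{2k+1}$ and in the stated range of $n$.
\begin{enumerate}
\item[(a)] Let $\tau>0$ and $\eps>0$. If $(\frac12+\eps)J\le n\le N$, then $\Gamma_\tau(J,n,N)=o(J^{-2k})$ as $J\to\infty$.
\item[(b)] Let $K\ge1$ be a fixed integer. If $3K^2J\le n\le N$ and $J$ is large enough, then $\Gamma_0(J,n,N)\le CK^{-1}(J/N+J^{-2k})$, where $C$ depends only on $k$ and $Q$.
\end{enumerate}
\end{theorem}

The constant $\frac12$ in (a) cannot be lowered. Lemma \ref{l1} in the appendix, applied with $f=1$, gives $\Gamma_\tau(J,n,N)\ge J/(2n)-1-J/N$. So the best total design variance jumps from $o(n^{-2k})$ to at least a constant as $J/n$ passes $2$.

The design in (a) is a mixture of unequal probability systematic samples \citep{Madow}. Most units are drawn near a randomly shifted grid of about $J/2$ points. On so coarse a grid, the higher frequencies of the population are aliased into the first $J$ coefficients. We cancel the aliasing by displacing the grid along a conjugate Fourier series, an idea suggested by the asymptotics of Gauss nodes in \cite{Szego}. Unbiasedness also forces the design to reproduce, on average, the population frequencies above $J$. These are handled by a much finer grid in a short random window, at a cost of $o(J)$ units.

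Together, the two theorems give the risk under the best design.

\begin{theorem}\label{t3}
Let $n\to\infty$ with $N\ge n$, and put $t=\min(1,2n/J_N)$. If $0<\tau<1$, then
\[
R_\tau(n,N)=(1+o(1))\,\Psi(J^*)=(1+o(1))\,\frac{t^{-2k}+2kt}{2k+1}\,R_N .
\]
For $\tau=0$, we have $R_0(n,N)\asymp n^{-2k}+N^{-2k/(2k+1)}$, and $R_0(n,N)/R_N\to1$ if $n/J_N\to\infty$.
\end{theorem}

\begin{corollary}\label{c1}
Suppose that $0<\tau<1$, or that $\tau=0$ and $Q<\pi^{2k}/\{2\zeta(2k)\}$, where $\zeta$ is the Riemann zeta function. Let $n\to\infty$. Then
\[
R_\tau(n,N)/R_N\to1\quad\text{if and only if}\quad\liminf\, n/J_N\ge\tfrac12 .
\]
If $n/J_N\to0$, then $R_\tau(n,N)=(1+o(1))\,Q(2\pi n)^{-2k}$.
\end{corollary}

For example, half of the critical sample size gives $5/3$ times the census risk when $k=1$, and $18/5$ times when $k=2$.

\cite{YLA} assume that $\delta=N^{-2}\sum_{i\ne l}\pi_{il}/(\pi_i\pi_l)-1$ tends to zero, where $\pi_{il}$ is a joint inclusion probability. The designs of Theorem \ref{t2} satisfy this in mean. Indeed $\delta=\Var_\cP(\hat\theta_0)-\E_\cP\sum_{i\in s}\omega_i^2$, and Lemma \ref{l1} with $L=J$ gives $\E_C\sum_{i\in s}\omega_i^2=O(1/J)$.

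\section{Data Driven Estimators}
The truncated estimator of \cite{YLA} takes $\hat w_j=1$ for $j\le\hat J$ and $\hat w_j=0$ otherwise, with $\hat J$ computed from the data. The next corollary shows that no rule for $\hat J$ removes the term $n^{-2k}$. It holds for each sample separately, so the rule may even use the whole population.

\begin{corollary}\label{c2}
Let $f=1+Q^{1/2}(6\pi n)^{-k}\varphi_{6n}$, which belongs to $\cF_\tau$ for large $n$. For every design, every sample of size $n$ and all $\hat w_1\ge\hat w_2\ge\dots\ge0$,
\[
\int_0^1\Big(1+\sum_{j\ge1}\hat w_j\hat\theta_j\varphi_j-f\Big)^2\ge\tfrac12\,Q(6\pi n)^{-2k}.
\]
\end{corollary}

Hence, if $n=o(N^{1/(2k+1)})$, there is no design under which the truncated estimator has the census rate uniformly over the class. The corollary does not cover non-monotone data driven coefficients, or a later projection onto non-negative functions.

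\section{Conclusion}
With fixed shrinking coefficients and densities bounded away from zero, the only unavoidable effect of sampling on the asymptotic maximal risk is that the cutoff cannot exceed $2n$. A sample of about $J_N/2$ units, which is of order $N^{1/(2k+1)}$, is then necessary and sufficient for the census risk. For classes containing densities with zeros we have found the order of the risk. We do not know its exact constant there when $n=O(J_N)$.

\section*{Appendix}
Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\delta_x$ for the unit mass at $x$. The oscillation of a function on a set is denoted by $\osc$. Trigonometric polynomials have period $2$, and $e^{\mathrm i\pi jx}$ has degree $|j|$. The letters $c,C$ denote positive constants that do not depend on $J,n,N,f$ or $x_U$.

We need two classical facts. The first is the Fej\'er kernel argument for power sums \citep{Cassels,Mont}. The second is the large sieve argument of \cite{Gal}.

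\begin{lemma}\label{l1}
For every sample of size $n$ and every integer $L\ge1$,
\[
\sum_{j=0}^{L-1}\hat\theta_j^2\ \ge\ \frac L2\sum_{i\in s}\omega_i^2\ \ge\ \frac{L}{2n}\,\hat\theta_0^2 .
\]
\end{lemma}
\begin{proof}
The kernel $\mathcal K(x)=\sum_{|j|<L}(1-|j|/L)e^{\mathrm i\pi jx}$ is non-negative, and $\mathcal K(0)=L$. Also
\[
\sum_{j=0}^{L-1}(1-j/L)\hat\theta_j^2=\frac12\sum_{i,l\in s}\omega_i\omega_l\{\mathcal K(x_i-x_l)+\mathcal K(x_i+x_l)\}.
\]
Keep only the terms $\mathcal K(x_i-x_i)$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l2}
Let $S$ be a sine or cosine polynomial of degree at most $\Lambda J$. Let $\nu$ be a positive measure on $[0,1]$ with mass at most $\Lambda/J$ on every interval of length $1/J$. Then
\[
\int\sup_{|z-y|\le1/J}S(z)^2\,d\nu(y)\le C_\Lambda\|S\|^2 .
\]
\end{lemma}
\begin{proof}
On an interval $I$ of length $3/J$ we have $\sup_IS^2\le C(J\int_IS^2+J^{-1}\int_IS'^2)$. Divide $[0,1]$ into $J$ equal intervals, apply this to their concentric triples, and sum. Then use $\|S'\|\le\pi\Lambda J\|S\|$.
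\end{proof}

\subsection*{Proof of Theorem 1}
Fix a design and $\{w_j\}$, and let $r$ be their maximal MISE on $\cF_\tau$. We may assume $r\le\Psi(J^*)$, so that $r\to0$. Fix $\eps>0$ and put $L=\lceil2(1+\eps)n\rceil$. Since $\E_C\hat\theta_0^2\ge(\E_C\hat\theta_0)^2=1$, Lemma \ref{l1} gives, at $f=1$,
\[
r\ge\sum_{j=1}^{L-1}w_j^2\,\E_C\hat\theta_j^2\ge\eps\min_{1\le j<L}w_j^2 .
\]
Thus $w_{j_0}\le(r/\eps)^{1/2}=o(1)$ for some $j_0<L$.

Choose $j_1$ so that $f_j=1+Q^{1/2}(\pi j)^{-k}\varphi_j$ belongs to $\cF_\tau$ for all $j\ge j_1$. For $1\le j<j_1$ the class contains $1+c\varphi_j$, so $c^2(1-w_j)^2\le r$. Therefore $j_0\ge j_1$ for large $n$. Define $J>0$ by
\[
J^{-k}=\sup_{j\ge j_1}(1-w_j)j^{-k}.
\]
Taking $j=j_0$ shows that $J\le2\lambda n$ for large $n$, where $\lambda=1+2\eps$. Moreover $w_j\ge\{1-(j/J)^k\}_+$ for $j\ge j_1$, so $\sum w_j^2\ge\kappa J-j_1$.

Under $f_j$, the factor $1+2^{-1/2}\theta_{2i}-\theta_i^2$ in (\ref{mise}) is at least $1$ for every $i\ne j$. Taking the supremum over $j\ge j_1$, we get
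\[
r\ge\frac{Q}{(\pi J)^{2k}}+\frac{\sum w_i^2-1}{N}\ge\Psi(J)-\frac{j_1+1}{N}.
\]
Now $\Psi(J)\ge\lambda^{-2k}\Psi(J/\lambda)\ge\lambda^{-2k}\Psi(J^*)$, and $N\Psi(J^*)\ge NR_N\to\infty$. Let $\eps\to0$. \qed

\subsection*{Proof of Theorem 2}
Put $\mu_U=N^{-1}\sum_{i\in U}\delta_{x_i}$ and $\hat\mu=\sum_{i\in s}\omega_i\delta_{x_i}$. Throughout, $T$ is an arbitrary cosine polynomial of degree at most $J$ with $\|T\|\le1$. Thus $\|T'\|\le\pi J$, and $\|T^{(d)}\|_\infty\le CJ^{d+1/2}$ for $d\le2$. For a signed measure $\nu$, put $\|\nu\|_J=\sup_T|\int T\,d\nu|$. Then
\[
\sum_{j=0}^J\Var_\cP(\hat\theta_j)=\E_\cP\|\hat\mu-\mu_U\|_J^2 .
\]
We often use that $J^{3/2}/N=O(J^{1/2-2k})=O(J^{-k-1/2})$.

\paragraph{Reduction to a random sample size.}
We shall construct designs of random size, with positive inclusion probabilities, that have the following properties uniformly on $\cF_\tau$.
\begin{enumerate}
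\item[(A)] For $\tau>0$ and any fixed $\eps\in(0,\frac14)$: $|s|\le(\frac12+\eps)J+o(J)$ for every sample, and $\E_C\|\hat\mu-\mu_U\|_J^2=o(J^{-2k})$.
\item[(B)] For $\tau=0$ and large $J$: $|s|\le2K^2J$ for every sample, and $\E_C\|\hat\mu-\mu_U\|_J^2\le CK^{-1}(J/N+J^{-2k})$ with $C=C(k,Q)$.
\end{enumerate}
To see that this suffices, fix $\eta\in(0,\frac12]$. If $n>(1-\eta)N$, simple random sampling has total variance at most $2J(N-n)/\{n(N-1)\}\le8\eta J/N$.

Otherwise, keep the units $1,\dots,n$ in reserve. The other $N-n\ge\eta c_0J^{2k+1}$ units form an i.i.d.\ population. Draw $s'$ from them by (A), with a smaller $\eps$ than in the theorem, or by (B). Then $|s'|=O(J)$ and $|s'|\le(1-c)n$. Complete the sample by a simple random sample of $n-|s'|$ reserve units. These have the common inclusion probability $p=1-\E_\cP|s'|/n\ge c$, and
\[
\sum_{i\le n}\big|p^{-1}1\{i\in s\}-1\big|\le|s'|+n(1-p)/p=O(J).
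\]
So the reserve adds $O(J^{3/2}/N)=o(J^{-k})$ to $\|\hat\mu-\mu_U\|_J$. The squared error of the other part is multiplied by $(1-n/N)^2$, which in (B) compensates for the smaller population. Let $\eta\to0$ for (a), and take $\eta=1/(2K)$ for (b).

\paragraph{Construction (A).}
Put
\[
m=\lceil(\tfrac12+\eps)J\rceil,\qquad L=2m,\qquad M=J\lceil\log J\rceil,\qquad B=\lceil\log J\rceil^2 .
\]
The symbol $\tO$ hides constants and powers of $\log J$, and $J$ is assumed large. Let $g_L$ and $g_M$ be the partial sums of $\sum_{j\ge0}\theta_{U,j}\varphi_j$ of degrees $L$ and $M$. Let $F$, $F_U$ and $G_M$ be the cumulative functions of $f$, $\mu_U$ and $g_M$.

\medskip\noindent\emph{Step 1: regular populations.}
Call $x_U$ regular if some $f\in\cF_\tau$ satisfies
\[
\max_{j\le M}|\theta_{U,j}-\theta_j|<N^{-1/2}\log J,\qquad\|F_U-F\|_\infty<N^{-1/2}\log J .
\]
This defines an open set that does not depend on the true density. By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz (DKW) inequalities, its complement has probability at most $CM\exp(-\frac14\log^2J)$. On the complement we take a simple random sample of size $m$. It has $\|\hat\mu-\mu_U\|_J^2\le8J$, so its contribution is negligible.

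From now on $x_U$ is regular. The Sobolev constraint gives $\sum_{j>J}|\theta_j|\le CJ^{1/2-k}$ and $\sum_{j\le M}j|\theta_j|\le CM^{1/2}$. Since $N^{-1/2}\le CJ^{-k-1/2}$, we get for $g=g_L$ and $g=g_M$
\begin{equation}\label{reg}
\begin{gathered}
\|g-f\|_\infty=\tO(J^{1/2-k}),\qquad\|g'\|_\infty=\tO(J^{1/2}),\\
\sum_{\eps J<j\le M}\theta_{U,j}^2=\tO(J^{-2k}),\qquad\|F_U-G_M\|_\infty=\tO(J^{-k-1/2}).
\end{gathered}
\end{equation}
In particular $\tau/2\le g_L,g_M\le C$ and $B\|g_M-g_L\|_\infty\le\tau/4$.

\medskip\noindent\emph{Step 2: a random quadrature rule with mean $g_M$.}
For $b=1,\dots,B$, choose smooth functions $\psi_b,\chi_b:[0,1]\to[0,1]$. They are constant near $0$ and near $1$, and their $d$th derivatives are $O(B^d)$ for each $d$. The $\psi_b$ sum to one, and $\psi_b$ is supported within $2/B$ of $b/B$. The function $\chi_b$ is zero within $2/B$ of the set $\{0,b/B,1\}$. It is one outside the $4/B$-neighbourhood $W_b$ of that set. Define
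\[
\sigma_b=(1-\chi_b)g_L+B\psi_b(g_M-g_L).
\]
Then $0\le\sigma_b\le C$, $\sigma_b=0$ outside $W_b$, and $\sigma_b\ge\tau/4$ where $\chi_b=0$. Moreover
\begin{equation}\label{mean}
\frac1B\sum_{b=1}^B(\chi_bg_L+\sigma_b)=g_M .
\end{equation}

The displacement of the grid is $u=D/g_L$, where
\[
D(y)=-\frac{\sqrt2}{\pi L}\sum_{\eps J<j\le L}\theta_{U,j}\sin(\pi jy).
\]
By (\ref{reg}), $\|D\|=\tO(J^{-k-1})$ and $\|D\|_\infty=\tO(J^{-k-1/2})$. Bernstein's inequality gives
\begin{equation}\label{u}
|u|\le C|D|,\quad|u'|\le C(|D'|+J|D|),\quad\|u'\|_\infty=o(1),\quad\|u''\|_\infty=\tO(J^{1/2}).
\end{equation}
Since $u(0)=u(1)=0$, the map $y\mapsto y+u(y)$ is an increasing bijection of $[0,1]$.

Let $V$ be uniform on $(0,1)$. A \emph{grid rule} consists of an integer $\ell$, an interval $I\subset[0,1]$, a map $\Phi:I\to[0,1]$ and a function $a\ge0$ on $I$. It defines the random measure
\[
\frac1\ell\sum_{r:\,y_r\in I}a(y_r)\,\delta_{\Phi(y_r)},\qquad y_r=\frac{r+V}{\ell},
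\]
whose mean is the image of $a(y)\,dy$ under $\Phi$. To each $b$ we attach the following rules.
\begin{itemize}
\item The coarse rule has $\ell=m$, $I=[0,1]$, $\Phi(y)=y+u(y)$ and $a=\{(\chi_bg_L)\circ\Phi\}\,\Phi'$. Its mean has density $\chi_bg_L$.
\item The fine rules have $\ell=2M$, $\Phi(y)=|2y-1|$ and $a=\sigma_b\circ\Phi$. There is one for each of the at most six components $I$ of $\Phi^{-1}(W_b)$. Their means add up to the density $\sigma_b$.
\end{itemize}
Each rule has $\frac12\le|\Phi'|\le2$, $a\le C$ and $\int_Ia\ge c/B$. By (\ref{reg}) and (\ref{u}), $\|a'\|_\infty=\tO(J^{1/2})$.

Draw $b$ uniformly and independently of $V$, and let $\nu$ be the sum of the measures of its rules. By (\ref{mean}), the mean of $\nu$ has density $g_M$. The number of grid points used is at most $m+O(M/B)=m+o(J)$.

\medskip\noindent\emph{Step 3: the rule is almost exact.}
We claim that for all $b$ and $V$,
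\begin{equation}\label{e1}
\|\nu-\mu_U\|_J=\tO(J^{-k-1/2}).
\end{equation}
Extend the cutoff functions to period $2$. For the fine rules extend them evenly, and for the coarse rule extend $\chi_b$ by zero on $[-1,0]$. By the derivative bounds, each extension is within $O(J^{-p})$ in $C^1$ norm of a trigonometric polynomial of degree less than $\eps J$, for every $p$. We write $\simeq$ for equality up to errors of this size.

The fine rules together apply a grid of $2M$ equally spaced points on a period to the even function $\sigma_bT$. Up to such errors, this function has degree less than $M+(1+\eps)J<2M$. Likewise $\psi_bT$ has degree less than $L$, and so is orthogonal to $g_M-g_L$. The contribution of the fine rules to $\int T\,d\nu$ is therefore
\[
\simeq\int_0^1\sigma_bT\simeq\int_0^1(1-\chi_b)g_LT .
\]

Put $q=\chi_bT$ and $H=g_Lq$. The coarse rule contributes the average of $H(y+u(y))\{1+u'(y)\}$ over its $m$ grid points. By Taylor's formula,
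\[
\big|H(y+u)(1+u')-H-(Hu)'\big|\le\|H''\|_\infty u^2+\|H'\|_\infty|uu'| .
\]
Here $\|H^{(d)}\|_\infty\le CJ^{d+1/2}$. By (\ref{u}) and Lemma \ref{l2}, the grid average of the right side is at most $CJ^{5/2}\|D\|^2=\tO(J^{1/2-2k})$. Since $Hu=Dq$ and $q=0$ on $[-1,0]$, what remains is
\begin{equation}\label{lin}
\frac1m\sum_{r=-m}^{m-1}\{g_Lq+(Dq)'\}(y_r).
\end{equation}

This sum annihilates every frequency that is not a multiple of $L$. Write $g_L=\sum_{|j|\le L}\gamma_je^{\mathrm i\pi jy}$. The $j$th coefficient of $D$ is $\mathrm i\sgn(j)\gamma_j/(\pi L)$ if $|j|>\eps J$, and zero otherwise. Replace $q$ by $e^{\mathrm i\pi hy}$ with $|h|<(1+\eps)J$. The $j$th term of $g_Lq+(Dq)'$ then has frequency $j+h$.

If $|j|\le\eps J$, its coefficient is $\gamma_j$, and $|j+h|<L$. If $|j|>\eps J$, its coefficient is
\[
\gamma_j\Big\{1-\frac{\sgn(j)(j+h)}{L}\Big\}.
\]
The only non-zero multiple of $L$ that $j+h$ can equal is $\sgn(j)L$, and there the coefficient vanishes. At $j+h=0$ it equals $\gamma_j$. Hence (\ref{lin}) equals $\int_{-1}^1g_Lq$ for each such exponential. By linearity, for $q=\chi_bT$ it is $\simeq\int_0^1\chi_bg_LT$.

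The two main terms add up to $\int_0^1g_LT=\int T\,d\mu_U$. This proves (\ref{e1}).

\medskip\noindent\emph{Step 4: the design.}
The numbers $\alpha=B^{-1}\int_Ia$, taken over all rules for all $b$, sum to one. Round the numbers $N\alpha$ to integers $N_\alpha$ with sum $N$ and $|N_\alpha-N\alpha|\le1$. Cut the interval of each rule into $N_\alpha$ half-open cells on which $a$ has equal integrals. Since $\alpha\ge c/B^2$, each cell $\Delta$ satisfies
\begin{equation}\label{cell}
\int_\Delta a=\frac BN\{1+\tO(1/N)\}.
\end{equation}
Let $z_\Delta$ be the image under $\Phi$ of the left end of $\Delta$. There are $N$ cells in all. Assign the unit with the $i$th smallest value $x_{(i)}$ to the cell with the $i$th smallest point $z_{(i)}$, breaking ties by index.

A unit is selected if its cell belongs to a rule of the drawn $b$ and contains a grid point of that rule. Thus $|s|\le m+o(J)$. The unit of the cell $\Delta$ has inclusion probability $B^{-1}\min(1,\ell|\Delta|)>0$, so its HT weight is
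\[
\omega_\Delta=\frac{B}{N\min(1,\ell|\Delta|)} .
\]

\medskip\noindent\emph{Step 5: passing to the HT weights.}
Let $\nu^*=\sum\omega_\Delta\delta_{z_\Delta}$, the sum being over the selected cells. We turn $\nu$ into $\nu^*$ by three changes in each of the at most seven rules drawn.

First replace $a$ by its cell averages $\bar a$. By the Cauchy--Schwarz inequality and Lemma \ref{l2}, the squared seminorm of the change is at most $C\ell^{-1}\sum_r(a-\bar a)^2(y_r)$. Its mean over $V$ is $C\int_I(a-\bar a)^2$. On a cell,
\begin{equation}\label{osc}
\int_\Delta(a-\bar a)^2=\int_\Delta a(a-\bar a)\le(\osc_\Delta a)\int_\Delta a .
\end{equation}
So this mean is $\tO(J^{1/2}/N)=\tO(J^{-2k-1/2})$.

Next move the atoms of each cell to $z_\Delta$. For each atom, mass times distance is at most $2|\Delta|\bar a/\ell=\tO(1/(\ell N))$. Hence $\int T\,d\nu$ changes by $\tO(\|T'\|_\infty/N)$.

Finally replace the total mass of each selected cell by $\omega_\Delta$. If $\ell|\Delta|\le1$, the cell has one grid point, and by (\ref{cell}) its mass is $\bar a/\ell=\omega_\Delta\{1+\tO(1/N)\}$. If $\ell|\Delta|>1$, it has at most $2\ell|\Delta|$ grid points, and both masses are $\tO(1/N)$. There are $O(J)$ selected cells, so the change is $\tO(J\|T\|_\infty/N)$.

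The last two changes are both $\tO(J^{3/2}/N)$. Altogether,
\begin{equation}\label{e2}
\E_\cP\|\nu^*-\nu\|_J^2=\tO(J^{-2k-1/2}).
\end{equation}

We also note that $\nu^*$ has mass at most $C/J$ on any interval of length $1/J$. Indeed, a selected cell with $\ell|\Delta|\le1$ has $\omega_\Delta\le C/\ell$, and $z_\Delta$ is within $2/\ell$ of its node $\Phi(y_r)$. The other selected cells have total mass $\tO(J/N)\le1/J$.

\medskip\noindent\emph{Step 6: passing to the population values.}
For each rule and each $x$, the set $\{y\in I:\Phi(y)\le x\}$ is an interval. The number of left ends of cells in it differs by at most two from $N/B$ times the integral of $a$ over it. Summing over the rules and using (\ref{mean}), the empirical distribution function of the $z_\Delta$ is within $CB/N$ of $G_M$. Since $g_M\ge\tau/2$,
\[
d_i:=|x_{(i)}-z_{(i)}|\le C\Big|G_M(x_{(i)})-\frac{2i-1}{2N}\Big|+\frac{CB}N .
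\]
By (\ref{reg}), $\max d_i\le1/J$. The Cram\'er--von Mises identity reads
\[
\frac1N\sum_i\Big\{G_M(x_{(i)})-\frac{2i-1}{2N}\Big\}^2+\frac1{12N^2}=\int_0^1(F_U-G_M)^2g_M .
\]
The $j$th sine coefficient of $F_U(x)-x$ is $\theta_{U,j}/(\pi j)$. Therefore
\[
\frac1N\sum_id_i^2\le C\sum_{j>M}\frac{\theta_{U,j}^2}{j^2}+\frac{CB^2}{N^2}.
\]

Index the units by rank. By the Cauchy--Schwarz inequality and Lemma \ref{l2},
\[
\Big|\int T\,d(\hat\mu-\nu^*)\Big|^2\le\Big(\sum_{i\in s}\omega_id_i^2\Big)\int\sup_{|z-y|\le1/J}T'(z)^2\,d\nu^*(y)\le CJ^2\sum_{i\in s}\omega_id_i^2 .
\]
The last sum has design mean $N^{-1}\sum_id_i^2$. Under the true density, $\E_\xi\theta_{U,j}^2\le\theta_j^2+2/N$. So the regular populations contribute to $\E_C\|\hat\mu-\nu^*\|_J^2$ at most
\[
CJ^2\Big(M^{-2k-2}+\frac1{MN}+\frac{B^2}{N^2}\Big)=O\Big(\frac{J^{-2k}}{\log J}\Big).
\]
With (\ref{e1}) and (\ref{e2}), this proves (A).

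\paragraph{Construction (B).}
Now put $M=KJ$, $m=K^2J$ and $d=\lceil k\rceil$. Constants $C$ depend only on $k$ and $Q$, while $O$ and $o$ may also depend on $K$ and $c_0$.

\medskip\noindent\emph{Step 1: the design.}
Divide $[0,1]$ into $M$ bins $A$ of equal length. Split $U$ by label into two halves whose sizes differ by at most one, and treat each half as follows. Let $\mu$ put mass $1/N$ on each of its values. Let $F_A$ be the cumulative function of $\mu$ from the left end of $A$.

Consider the polynomials of degree at most $d$ that are non-negative on $A$ and have integral $\mu(A)$ there. On $A$, let $g$ be the one whose cumulative function $G_A$ is closest to $F_A$ in $L_2(A)$. Cut each occupied bin into cells on which $g$ has integral $1/N$, and assign the units of the bin to the cells in increasing order.

A unit is selected if its cell contains one of the points $y_r$, $0\le r<m$. We use $y_r=(r+V)/m$ for the first half and $y_r=(r+1-V)/m$ for the second. Thus $|s|\le2m$, and the unit of a cell $\Delta$ has inclusion probability $\min(1,m|\Delta|)$.

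\medskip\noindent\emph{Step 2: accuracy of $g$.}
Let $f_0$ be the partial sum of $f$ of degree $M-1$. Let $t_A$ be the Taylor polynomial of $f_0$ of degree $d$ at a point of $A$. Put $e_A=\sup_A|f-f_0|+\sup_A|f_0-t_A|$. Then
\begin{equation}\label{app}
\sum_Ae_A^2\le CM^{1-2k}.
\end{equation}
Indeed, by Lemma \ref{l2} the squared Taylor errors sum to at most $CM^{-2d-1}\|f_0^{(d+1)}\|^2\le CM^{1-2k}$. By the same lemma, the part $S$ of $f$ with frequencies in $[2^iM,2^{i+1}M)$ has $\sum_A\sup_AS^2\le C(2^iM)^{1-2k}$. Minkowski's inequality now gives (\ref{app}).

The polynomial $p_A=(t_A+e_A)/2$ is non-negative on $A$, and is within $e_A$ of both $f/2$ and $f_0/2$. Let $Z_A$ be the uniform distance on $A$ between $F_A$ and the cumulative function of $f/2$. Conditioning on the number of units in $A$ and using the DKW inequality gives $\E_\xi Z_A^2\le CN^{-1}\int_Af$. Put $\rho_A=Z_A+e_A/M+1/N$ and $\Sigma=\sum_A\rho_A^2$. Then
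\begin{equation}\label{sig}
J\,\E_\xi\Sigma\le C(J/N+J^{-2k}).
\end{equation}

The cumulative function of $p_A$ is within $\rho_A$ of $F_A$. After $p_A$ is rescaled to have integral $\mu(A)$, it is within $2\rho_A$. (If $p_A=0$, the bin is almost surely empty.) So $G_A$ is within $3\rho_AM^{-1/2}$ of the cumulative function of $p_A$ in $L_2(A)$. All norms on polynomials of degree at most $d+1$ are equivalent. Rescaling $A$ to unit length, we obtain
\begin{equation}\label{pil}
\sup_A|G_A-F_A|\le C\rho_A,\qquad\sup_A|g-p_A|\le CM\rho_A .
\end{equation}

\medskip\noindent\emph{Step 3: the error.}
Let $x(y)$ be the value of the unit whose cell contains $y$, and let $\bar g$ be the cell average of $g$. On empty bins put $x(y)=y$ and $\bar g=0$. By Lemma \ref{l2}, $\sum_A\sup_AT^2\le CM$ and $\sum_A\sup_AT'^2\le CMJ^2$.

As in Step 5 of (A), the contribution of one half to $\int T\,d\hat\mu$ is
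\[
\frac1m\sum_r\bar g(y_r)T(x(y_r))+O(J^{3/2}/N),
\]
where the error comes from the cells longer than $1/m$.

Replace $\bar g$ by $g$. By (\ref{osc}), the squared seminorm of the change has design mean at most $CN^{-1}\sum_A\int_A|g'|$. By (\ref{pil}),
\[
\int_A|g'|\le C\osc_Ag\le C(\osc_Af+M\rho_A).
\]
These bounds have a sum with expectation $O(1)$, by (\ref{sig}). So this change costs $O(1/N)=o(J^{-2k})$ in mean square.

Next replace $x(y_r)$ by $y_r$. On any subinterval of $A$, the maximum of the non-negative polynomial $g$ is at most $C$ times its average. The population values are almost surely distinct, so $|F_A(x(y))-G_A(y)|\le1/N$. Hence (\ref{pil}) gives
\[
g(y)\,|x(y)-y|\le C|G_A(x(y))-G_A(y)|\le C\rho_A .
\]
The change is therefore at most $CM^{-1}\sum_A\rho_A\sup_A|T'|\le C(J\Sigma/K)^{1/2}$. Integration by parts on each bin gives the same bound for $|\int gT-\int T\,d\mu|$.

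It remains to compare $m^{-1}\sum_r(gT)(y_r)$ with $\int_0^1gT$. On each bin write
\[
g=(g-p_A)+(p_A-f_0/2)+f_0/2 .
\]
The first part gives an error of at most
\[
\frac1m\sum_A\int_A\big|\{(g-p_A)T\}'\big|\le\frac{CM}m\sum_A\rho_A\Big(\sup_A|T|+\frac1M\sup_A|T'|\Big)\le C(J\Sigma/K)^{1/2}.
\]
The second gives at most $2M^{-1}\sum_Ae_A\sup_A|T|\le CM^{-k}$. For the third, the errors of the two halves cancel. Indeed, the first grid and the reflection of the second form $2m$ equally spaced points on a period, and $f_0T$ is even of degree less than $2m$.

Collecting the terms and using (\ref{sig}) proves (B). \qed

\subsection*{Proof of Theorem 3}
The lower bounds are in Theorem \ref{t1}. For an integer $J\le J_N$, take $w_j=\{1-(j/J)^k\}_+$. The squared bias in (\ref{mise}) is at most $Q(\pi J)^{-2k}$. Also $\sum w_j^2\le\kappa J$ and $\sum|\theta_{2j}|\le C$. Hence
\[
R_\tau(n,N)\le\Psi(J)+C/N+\Gamma_\tau(J,n,N).
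\]
Since $J\le J_N$, the condition $N\ge c_0J^{2k+1}$ holds with $c_0=c_0(k,Q)$.

If $\tau>0$, take $J=\lfloor(1-\eps)J^*\rfloor$. By Theorem \ref{t2}(a), the right side is at most $\{(1-\eps)^{-2k}+o(1)\}\Psi(J^*)$. Let $\eps\to0$. The expression in $t$ follows from $J^*=tJ_N$ and $\kappa J_N/N=2kQ(\pi J_N)^{-2k}$.

If $\tau=0$, take $J=\lfloor J^*/6\rfloor$ and $K=1$ in Theorem \ref{t2}(b). This gives $R_0(n,N)\le C\Psi(J^*)$, and $\Psi(J^*)\asymp n^{-2k}+N^{-2k/(2k+1)}$. If $n/J_N\to\infty$, we may take $J=\lfloor J_N\rfloor$ and any fixed $K$. Then $\limsup R_0(n,N)/R_N\le1+C/K$. Let $K\to\infty$. \qed

\subsection*{Proof of Corollary 1}
By the Cauchy--Schwarz inequality, $\|f-1\|_\infty^2\le2Q\zeta(2k)\pi^{-2k}$ on $\cF_0$. Under the stated bound on $Q$, therefore, $\cF_0=\cF_\tau$ for some $\tau>0$. The function $(t^{-2k}+2kt)/(2k+1)$ is strictly decreasing on $(0,1]$ and equals one at $t=1$. If $t\to0$, then $\Psi(2n)=(1+o(1))Q(2\pi n)^{-2k}$. Both claims now follow from Theorem \ref{t3}. \qed

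\subsection*{Proof of Corollary 2}
Let $L=6n$. Lemma \ref{l1} gives $\sum_{j=1}^{L-1}\hat\theta_j^2\ge2\hat\theta_0^2\ge\hat\theta_L^2$. Put $z=\hat w_L\hat\theta_L$. Since $\hat w_j\ge\hat w_L$ for $j<L$, the integrated squared error is at least
\[
\hat w_L^2\sum_{j=1}^{L-1}\hat\theta_j^2+(z-\theta_L)^2\ge z^2+(z-\theta_L)^2\ge\tfrac12\theta_L^2 ,
\]
and $\theta_L^2=Q(6\pi n)^{-2k}$. \qed

\end{document}
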